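\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A one-step proof of the finite-time input-to-state stability
Lyapunov theorem for infinite-dimensional systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Sun, Zheng, and Zhu: a
forward-complete control system with a finite-time input-to-state stability
(FTISS) Lyapunov functional is FTISS. One crossing argument replaces the usual
combination of an invariant set, a comparison principle, and an entrance time,
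and it gives the same decay function and the same gain. We then obtain their
Hilbert space stability criterion for every mild solution, without compactness
of the semigroup. For their one-dimensional heat equation with sublinear
absorption, we give short proofs of well-posedness and FTISS, with a smaller
bound on the settling time. Global existence in the Hilbert space criterion is
proved when the semigroup is compact and the nonlinearity is bounded on bounded
sets. An example shows that the latter condition cannot be omitted.
\end{abstract}

\section{Introduction}

Input-to-state stability (ISS), due to Sontag \cite{Sontag89}, bounds the state
of a system by a decaying transient and a gain depending on the size of the
input. Its Lyapunov theory covers both finite- and infinite-dimensional systems;
see, e.g., \cite{DM,Mironchenko}. Finite-time input-to-state stability (FTISS)
asks in addition that the transient vanish after a finite time. For ordinary
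differential equations, it was developed in \cite{Hong,Lopez}.

Sun, Zheng, and Zhu \cite{SZZ} carried this notion over to infinite-dimensional
systems. Their main theorem \cite[Theorem~1]{SZZ} says that a forward-complete
system with an FTISS Lyapunov functional (FTISS-LF) is FTISS. From it they derive
a criterion for semilinear equations in Hilbert spaces \cite[Theorem~2]{SZZ} and
the FTISS of a parabolic partial differential equation (PDE) with sublinear
absorption \cite[Theorem~3]{SZZ}.

Their proof of the Lyapunov theorem follows the scheme of Dashkovskiy and
Mironchenko \cite[Theorem~1]{DM}, which goes back to \cite{Sontag89}. One shows
that a sublevel set determined by the input is invariant, integrates a
differential inequality until the trajectory enters this set, and joins the two
estimates. Recent proofs of related theorems, such as
\cite[Theorem~2.4]{Heni} and \cite[Theorem~3.7]{Chen}, keep this scheme. In them,
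the invariance is proved by a crossing argument, and the integration rests on a
separate comparison principle for Dini derivatives.

The aim of this work is to show that one crossing argument is enough. We lift the
explicit solution of the scalar comparison equation by a constant, chosen at the
time at which the estimate is supposed to fail. The lifted curve is a strict
supersolution, and up to that time it lies above the input threshold. Hence the
Lyapunov functional cannot cross it. The contributions are as follows:
\begin{enumerate}[(i)]
\item a proof of \cite[Theorem~1]{SZZ} at full strength, with no invariant set,
entrance time, case distinction, or quoted comparison theorem;
\item a proof of the stability assertion of \cite[Theorem~2]{SZZ} for all mild
solutions and any $C_0$-semigroup. Its existence assertion, if read without the
standing assumption of forward completeness in \cite{SZZ}, needs an additional
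hypothesis. We prove it for nonlinearities that are bounded on bounded sets, and
give a counterexample without this condition;
\item a proof of \cite[Theorem~3]{SZZ} at full strength, including existence and
uniqueness. The Green's function estimates of \cite{SZZ} are replaced by the
monotonicity of the absorption term, and the interpolation lemma by the bound
$\|z\|_{L^\infty}\le\|z_y\|_{L^2}$.
\end{enumerate}

The ingredients are classical. Crossing a strict supersolution is the basic
device in the theory of differential inequalities \cite{Walter}. Estimates in
maximum form are standard in ISS theory \cite{Sontag99}, and the scalar solution
below is the usual one in finite-time stability \cite{Bhat}. The simplification
in (i) lies in the choice of the barrier. In (ii), we use a density argument of
the kind familiar from energy identities for mild solutions \cite{Ball}. In
(iii), we use the regularization of monotone terms \cite{Brezis} and, as in
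\cite{SZZ}, the energy method for extinction \cite{ADS}. Apart from elementary
facts, we quote only two existence theorems from \cite{Pazy}, stated where they
are used. Neither enters the proof of the Lyapunov theorem.

Section~\ref{s:abstract} treats the Lyapunov theorem and the Hilbert space
criterion. Section~\ref{s:pde} treats the parabolic PDE and the counterexample.
Section~\ref{s:end} concludes the paper.

\paragraph{Notation.}
Let $\Rp:=[0,\infty)$ and $s_+:=\max\{s,0\}$. The class $\mathcal K$ consists of
the continuous, strictly increasing functions $\Rp\to\Rp$ that vanish at $0$, and
$\mathcal K_\infty$ of its unbounded members. The space $BC(\Rp;U)$ of bounded
continuous functions carries the supremum norm. The upper right Dini derivative
is $D^+v(t):=\limsup_{h\to0^+}(v(t+h)-v(t))/h$. Norms and scalar products without
a subscript are those of the state space $X$.

\section{FTISS for infinite-dimensional systems}\label{s:abstract}

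In this section, we recall the definitions, prove the Lyapunov theorem, and apply
its proof to semilinear equations.

\subsection{The notion of FTISS}

\begin{definition}\label{d:sys}
Let $X$ and $U$ be normed spaces, let $U_c$ be a normed space of functions
$\Rp\to U$, and let $\phi:\Rp\times X\times U_c\to X$. We call
$\Sigma=(X,U_c,\phi)$ a \emph{forward-complete control system} if, for all
$x\in X$, $u\in U_c$, and $t,h\ge0$,
\begin{enumerate}[(i)]
\item $u(t+\cdot)\in U_c$ and $\|u(t+\cdot)\|_{U_c}\le\|u\|_{U_c}$;
\item $\phi(\cdot,x,u)$ is continuous and $\phi(0,x,u)=x$;
\item $\phi(t+h,x,u)=\phi(h,\phi(t,x,u),u(t+\cdot))$.
\end{enumerate}
\end{definition}

Every system covered by \cite[Theorem~1]{SZZ} has these properties. The further
assumptions made there (causality, concatenation, continuous inputs, and a unique
equilibrium at the origin) are not needed for Theorem~\ref{t:main} below.

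\begin{definition}[\cite{Lopez,SZZ}]
A continuous function $\beta:\Rp\times\Rp\to\Rp$ is of class $\mathcal{GKL}$ if
$\beta(\cdot,0)\in\mathcal K$ and, for some continuous $T_\beta:\Rp\to\Rp$, each
$\beta(s,\cdot)$ decreases to zero and vanishes on $[T_\beta(s),\infty)$. The
system $\Sigma$ is \emph{FTISS} if, for some $\beta\in\mathcal{GKL}$ and
$\gamma\in\mathcal K$,
\begin{equation*}
\|\phi(t,x,u)\|\le\beta(\|x\|,t)+\gamma(\|u\|_{U_c}),
\quad\forall (t,x,u)\in\Rp\times X\times U_c.
\end{equation*}
\end{definition}

\subsection{The FTISS Lyapunov theorem}

Write $\dot V_u(x):=D^+[V(\phi(\cdot,x,u))](0)$.

\begin{definition}[\cite{SZZ}]\label{d:lf}
An \emph{FTISS-LF} for $\Sigma$ is a continuous function $V:X\to\Rp$ such that,
for some $\alpha_1,\alpha_2\in\mathcal K_\infty$, $\chi\in\mathcal K$, $M>0$, and
$\sigma\in(0,1)$, and for all $x\in X$ and $u\in U_c$,
\begin{gather}
\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|),\label{e:sandwich}\\
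\|x\|\ge\chi(\|u\|_{U_c})\ \Rightarrow\ \dot V_u(x)\le-MV(x)^\sigma.\label{e:decay}
\end{gather}
\end{definition}

For $a,t\ge0$, put
\begin{equation*}
B_a(t):=\bigl(a^{1-\sigma}-M(1-\sigma)t\bigr)_+^{\frac1{1-\sigma}}.
\end{equation*}
The outer exponent exceeds $1$, so $B_a$ is differentiable on all of $\Rp$, with
$B_a'=-MB_a^\sigma$ and $B_a(0)=a$. The main result is the following.

\begin{theorem}[FTISS Lyapunov theorem]\label{t:main}
A forward-complete control system with an FTISS-LF $V$ is FTISS. More precisely,
for all $(t,x,u)\in\Rp\times X\times U_c$,
\begin{align}
V(\phi(t,x,u))&\le\max\bigl\{B_{V(x)}(t),\ \alpha_2\circ\chi(\|u\|_{U_c})\bigr\},
\label{e:V}\\
\|\phi(t,x,u)\|&\le\max\bigl\{\beta(\|x\|,t),\ \gamma(\|u\|_{U_c})\bigr\},
\label{e:norm}
\end{align}
where $\beta(s,t):=\alpha_1^{-1}(B_{\alpha_2(s)}(t))$ and
$\gamma:=\alpha_1^{-1}\circ\alpha_2\circ\chi$.
\end{theorem}

We state the crossing argument as a lemma, since it is used again later.

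\begin{lemma}\label{l:cross}
Let $\alpha\in\mathcal K$, $\ell\ge0$, and $T>0$. Let $B:[0,T]\to\Rp$ solve
$B'=-\alpha(B)$, and let $v:[0,T]\to\Rp$ be continuous, with $v(0)\le B(0)$ and
\begin{equation*}
v(t)>\ell\ \Rightarrow\ D^+v(t)\le-\alpha(v(t)),\quad\forall t\in(0,T).
\end{equation*}
Then $v(T)\le\max\{B(T),\ell\}$.
\end{lemma}

\begin{proof}
Otherwise, choose $\delta>0$ with $\ell<B(T)+\delta<v(T)$. The function $v$
starts below $B+\delta$ and ends above it, so there is a last $s\in(0,T)$ with
$v(s)=B(s)+\delta$. Since $v>B+\delta$ on $(s,T]$, we have $D^+v(s)\ge B'(s)$.
But $B$ is nonincreasing, so $v(s)\ge B(T)+\delta>\ell$, and therefore
\begin{equation*}
D^+v(s)\le-\alpha(B(s)+\delta)<-\alpha(B(s))=B'(s),
\end{equation*}
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $v(t):=V(\phi(t,x,u))$ and $\ell:=\alpha_2\circ\chi(\|u\|_{U_c})$. If
$v(t)>\ell$, then \eqref{e:sandwich} gives
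$\|\phi(t,x,u)\|>\chi(\|u\|_{U_c})\ge\chi(\|u(t+\cdot)\|_{U_c})$. By
Definition~\ref{d:sys}(iii) and \eqref{e:decay}, it follows that
\begin{equation*}
D^+v(t)=\dot V_{u(t+\cdot)}(\phi(t,x,u))\le-Mv(t)^\sigma.
\end{equation*}
Lemma~\ref{l:cross}, with $\alpha(s)=Ms^\sigma$ and $B=B_{V(x)}$, yields
\eqref{e:V}. Since $B_a(t)$ is nondecreasing in $a$, \eqref{e:sandwich} turns
\eqref{e:V} into \eqref{e:norm}. The formulas for $\gamma$ and $\beta$ show that
$\gamma\in\mathcal K$ and $\beta\in\mathcal{GKL}$, with
$T_\beta(s)=\alpha_2(s)^{1-\sigma}/(M(1-\sigma))$.
\end{proof}

\begin{remark}
The functions $\beta$ and $\gamma$ are exactly those of \cite{SZZ}. For $u=0$,
\eqref{e:V} gives the same bound $V(x)^{1-\sigma}/(M(1-\sigma))$ on the settling
time. The two stages of the earlier proofs are special cases of
Lemma~\ref{l:cross}: the invariance of $\{V\le\ell\}$ is the case $B(0)\le\ell$,
and the comparison principle is the case $\ell=0$.
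\end{remark}

\subsection{Constructing FTISS-LFs in Hilbert spaces}

Let $X$ be a real Hilbert space, $U$ a normed space, and $U_c:=BC(\Rp;U)$.
Consider
\begin{equation}\label{e:sys}
\dot x=Ax+\Xi(t,x,u(t)),\qquad x(0)=x_0,
\end{equation}
where $A$ generates a $C_0$-semigroup $S(t)$ on $X$ and
$\Xi:\Rp\times X\times U\to X$ is continuous. A \emph{mild solution} on $[0,T)$,
$T\le\infty$, is a continuous function satisfying
\begin{equation}\label{e:mild}
x(t)=S(t)x_0+\int_0^tS(t-s)F(s)\dd s
\end{equation}
with $F(s)=\Xi(s,x(s),u(s))$. Let $P$ be a bounded self-adjoint operator, put
$V(z):=\langle Pz,z\rangle$, and assume that
$\mu_1\|z\|^2\le V(z)\le\mu_2\|z\|^2$ on $X$ with $\mu_1,\mu_2>0$.

\begin{theorem}\label{t:hilbert}
Suppose that, for some $b,c>0$, $\tau\in(1,2)$, and $\zeta\in\mathcal K$,
\begin{equation}\label{e:struct}
2\langle Az+\Xi(t,z,u(t)),Pz\rangle\le-b\|z\|^\tau+c\|z\|\zeta(\|u\|_{U_c})
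\end{equation}
for all $t>0$, $z\in D(A)$, and $u\in U_c$. Fix $\theta\in(0,1)$ and set
\begin{equation*}
\alpha_i(s):=\mu_is^2,\quad \sigma:=\frac\tau2,\quad
M:=(1-\theta)b\mu_2^{-\tau/2},\quad
\chi(s):=\Bigl(\frac{c\,\zeta(s)}{\theta b}\Bigr)^{\frac1{\tau-1}}.
\end{equation*}
\begin{enumerate}[(i)]
\item On its interval of existence, every mild solution of \eqref{e:sys} satisfies
\begin{equation}\label{e:impl}
\|x(t)\|\ge\chi(\|u\|_{U_c})\ \Rightarrow\ D^+(V\circ x)(t)\le-MV(x(t))^\sigma
\end{equation}
and $\|x(t)\|\le\max\{\beta(\|x_0\|,t),\gamma(\|u\|_{U_c})\}$, with $\beta$ and
$\gamma$ as in Theorem~\ref{t:main}. In particular, if the mild solutions define
a forward-complete control system, then $V$ is an FTISS-LF and the system is
FTISS.
\item If, in addition, $S(t)$ is compact for $t>0$ and $\Xi$ is bounded on
bounded sets, then a mild solution on $\Rp$ exists for all $x_0\in X$ and
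$u\in U_c$.
\end{enumerate}
\end{theorem}

Condition \eqref{e:struct} is that of \cite[Theorem~2]{SZZ}, with
$\langle(PA+A^*P)z,z\rangle$ written as $2\langle Az,Pz\rangle$. The computation
in \cite{SZZ} differentiates the solution. A mild solution need not be
differentiable, so we use the following lemma instead.

\begin{lemma}\label{l:dini}
Let $Q:X\to\mathbb R$ be continuous, with $2\langle Az,Pz\rangle\le Q(z)$ for
$z\in D(A)$. If $F:[0,T)\to X$ is continuous and $x$ is given by \eqref{e:mild},
then
\begin{equation*}
D^+(V\circ x)(t)\le Q(x(t))+2\langle F(t),Px(t)\rangle,\quad\forall t\in[0,T).
\end{equation*}
\end{lemma}

\begin{proof}
For $z\in D(A)$, the orbit $S(\cdot)z$ is $C^1$ and stays in $D(A)$. Hence
\begin{equation*}
V(S(h)z)\le V(z)+\int_0^hQ(S(s)z)\dd s,\quad\forall h\ge0.
\end{equation*}
The integrand is jointly continuous in $(s,z)$, so both sides are continuous in
$z$, and the inequality extends to all $z\in X$. Take $z=x(t)$. By
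\eqref{e:mild}, $x(t+h)=S(h)z+hF(t)+o(h)$ as $h\to0^+$. Thus
\begin{align*}
V(x(t+h))&=V(S(h)z)+2h\langle F(t),PS(h)z\rangle+o(h)\\
&\le V(z)+hQ(z)+2h\langle F(t),Pz\rangle+o(h).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:hilbert}]
(i) By continuity, \eqref{e:struct} also holds at $t=0$. Fix $t$ and apply
Lemma~\ref{l:dini} with
\begin{equation*}
Q(z):=-b\|z\|^\tau+c\|z\|\zeta(\|u\|_{U_c})-2\langle\Xi(t,z,u(t)),Pz\rangle.
\end{equation*}
The terms containing $\Xi$ cancel, leaving
$D^+(V\circ x)(t)\le-b\|x(t)\|^\tau+c\|x(t)\|\zeta(\|u\|_{U_c})$. If
$\|x(t)\|\ge\chi(\|u\|_{U_c})$, the right-hand side is at most
$-(1-\theta)b\|x(t)\|^\tau\le-MV(x(t))^\sigma$. This is \eqref{e:impl}. The bound
on $\|x(t)\|$ follows from Lemma~\ref{l:cross} with $v=V\circ x$, as in the proof
of Theorem~\ref{t:main}.

(ii) We use \cite[Chapter~6, Theorem~2.2]{Pazy}: if $S(t)$ is compact for $t>0$
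and $G:\Rp\times X\to X$ is continuous and bounded on bounded sets, then
$\dot x=Ax+G(t,x)$, $x(0)=x_0$, has a mild solution on an interval $[0,T)$ such
that either $T=\infty$ or the solution is unbounded. For
$G(t,z)=\Xi(t,z,u(t))$, part (i) excludes the second alternative.
\end{proof}

\begin{remark}
Boundedness on bounded sets is not listed in \cite[Theorem~2]{SZZ}. Under the
standing assumption of forward completeness made there, existence is given, and
part (i) is the whole theorem. Without that assumption, the listed hypotheses do
not imply global existence; see Section~\ref{s:example}.
\end{remark}

\section{FTISS for a class of parabolic PDEs}\label{s:pde}

In this section, we fix $k>0$ and $r\in(0,1)$, put
$g(s):=k|s|^r\operatorname{sgn}s$, and consider
\begin{equation}\label{e:pde}
\begin{aligned}
&w_t=w_{yy}-g(w)+f,\qquad y\in(0,1),\ t>0,\\
&w(0,t)=w_y(1,t)=0,\qquad w(\cdot,0)=w_0.
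\end{aligned}
\end{equation}
This is \eqref{e:sys} with $X=U=L^2(0,1)$, $\Xi(t,z,\xi)=-g(z)+\xi$, and
\begin{equation}\label{e:A}
Az:=z_{yy},\qquad D(A):=\{z\in H^2(0,1)\mid z(0)=z_y(1)=0\}.
\end{equation}
We write $w(t)$ for $w(\cdot,t)$. The operator $A$ is self-adjoint, with
orthonormal eigenbasis $\sqrt2\sin((n-\frac12)\pi y)$ and eigenvalues
$-(n-\frac12)^2\pi^2$, $n\ge1$. It therefore generates a $C_0$-semigroup that is
diagonal in this basis. The map $\Xi$ is continuous, since
$|g(s)-g(s')|\le2k|s-s'|^r$ and Jensen's inequality give
\begin{equation}\label{e:holder}
\|g(z)-g(z')\|\le2k\|z-z'\|^r,\quad\forall z,z'\in X.
\end{equation}
Integration by parts and the identity $z(y)=\int_0^yz_y$ give
\begin{equation}\label{e:basic}
\langle Az,z\rangle=-\|z_y\|^2,\qquad
\|z\|\le\|z\|_{L^\infty}\le\|z_y\|,\qquad\forall z\in D(A).
\end{equation}

\subsection{Well-posedness analysis}

\begin{proposition}\label{p:wp}
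For all $w_0\in X$ and $f\in C(\Rp;X)$, system \eqref{e:pde} has a unique mild
solution on $\Rp$. For $f\in BC(\Rp;X)$, these solutions define a
forward-complete control system.
\end{proposition}

\begin{proof}
Let $w$ and $\tilde w$ be mild solutions on a common interval, with the same
initial datum and with inputs satisfying $\|f(t)-\tilde f(t)\|\le\eta$ for all
$t$. Put $d:=w-\tilde w$. Since $g$ is increasing,
$\langle g(w)-g(\tilde w),d\rangle\ge0$. By \eqref{e:basic}, Lemma~\ref{l:dini}
applies to $d$ with $P=I$ and $Q(z)=-2\|z\|^2$, and gives
$D^+\|d\|^2\le-2\|d\|^2+2\eta\|d\|$. This is at most $-\|d\|^2$ when
$\|d\|>2\eta$. Lemma~\ref{l:cross}, with $v=\|d\|^2$, $\alpha(s)=s$, $B=0$, and
$\ell=4\eta^2$, yields
\begin{equation}\label{e:diff}
\sup_t\|w(t)-\tilde w(t)\|\le2\eta.
\end{equation}
Taking $\eta=0$ proves uniqueness.

For existence, let $g_n(s):=k\max\{|s|,1/n\}^{r-1}s$. This function is globally
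Lipschitz, and $|g_n-g|\le kn^{-r}$. A semilinear equation whose nonlinearity is
continuous in $t$ and globally Lipschitz in the state, uniformly in $t$, has a
unique global mild solution \cite[Chapter~6, Theorem~1.2]{Pazy}. For $n\ge1$, let
$w_n$ be this solution with $g_n$ in place of $g$. Then $w_n$ solves
\eqref{e:pde} itself with the input $f+g(w_n)-g_n(w_n)$, which is within
$kn^{-r}$ of $f$. By \eqref{e:diff}, $(w_n)$ is uniformly Cauchy on $\Rp$. By
\eqref{e:holder}, we may pass to the limit in \eqref{e:mild}, so the limit is a
mild solution with input $f$. Finally, a time shift of a mild solution is a mild
solution for the shifted input, so uniqueness gives Definition~\ref{d:sys}(iii).
\end{proof}

\subsection{FTISS assessment}

\begin{theorem}\label{t:pde}
System \eqref{e:pde} is FTISS in $L^2(0,1)$ with respect to
$f\in U_c=BC(\Rp;L^2(0,1))$. For all $w_0\in L^2(0,1)$, $\theta\in(0,1)$, and
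$t\ge0$,
\begin{equation*}
\|w(t)\|\le\max\left\{
\Bigl(\|w_0\|^{\frac{1-r}2}-(1-\theta)(1-r)\sqrt k\,t\Bigr)_+^{\frac2{1-r}},\
\Bigl(\frac{\|f\|_{U_c}}{2\theta\sqrt k}\Bigr)^{\frac2{1+r}}\right\}.
\end{equation*}
\end{theorem}

\begin{proof}
Let $z\in D(A)$ and $J:=\int_0^1|z|^{1+r}\dd y$. By \eqref{e:basic},
\begin{equation*}
\|z\|^{3+r}=\|z\|^{1+r}\int_0^1z^2\dd y
\le\|z\|_{L^\infty}^{1+r}\,\|z\|_{L^\infty}^{1-r}J\le\|z_y\|^2J.
\end{equation*}
Hence $\|z_y\|^2+kJ\ge2(k\|z_y\|^2J)^{1/2}\ge2\sqrt k\,\|z\|^{(3+r)/2}$, and so
\begin{equation*}
2\langle Az-g(z)+f(t),z\rangle\le-4\sqrt k\,\|z\|^{\frac{3+r}2}+2\|z\|\|f\|_{U_c}.
\end{equation*}
This is \eqref{e:struct} with $P=I$, $b=4\sqrt k$, $\tau=\frac{3+r}2$, $c=2$, and
$\zeta(s)=s$. Proposition~\ref{p:wp} and Theorem~\ref{t:hilbert}(i), with
$\mu_1=\mu_2=1$, give the result.
\end{proof}

\begin{remark}
For $f=0$, letting $\theta\to0$ shows that the settling time is at most
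$\|w_0\|^{(1-r)/2}/((1-r)\sqrt k)$. The bound in \cite[Remark~3]{SZZ} is larger
by the factor $(3+r)/2$.
\end{remark}

\subsection{An example without a global solution}\label{s:example}

This subsection explains the additional hypothesis in
Theorem~\ref{t:hilbert}(ii); no proof above depends on it. Let $X=L^2(0,1)$ and
let $A$ be given by \eqref{e:A}. Its eigenvalues tend to $-\infty$, so $S(t)$ is
compact for $t>0$.

\begin{proposition}
There are a continuous map $\Xi$, independent of the input and satisfying
\eqref{e:struct} with $P=I$, $b=2$, and $\tau=\frac32$, and a datum $x_0\in X$
for which \eqref{e:sys} has no mild solution on $\Rp$.
\end{proposition}

\begin{proof}
Take $\varphi\in C_c^\infty(0,1)$ with $\|\varphi\|=1$, extended by zero. For
$t\in[0,1)$, put
\begin{equation*}
e(t)(y):=(1-t)^{-1/8}\varphi\bigl((1-t)^{-1/4}y\bigr),\qquad
a:=\langle Ae,e\rangle,\qquad q:=\dot e-Ae+ae.
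\end{equation*}
Then $e(t)\in D(A)$, $\|e\|=1$, and $\langle q,e\rangle=0$. The function
$a(t)=-(1-t)^{-1/2}\|\varphi'\|^2$ is integrable on $(0,1)$. The support of
$e(t)$ shrinks to a point as $t\to1$, so $e(t)\to0$ weakly. With
$\psi(s):=\min\{(s-1)_+,1\}$, define
\begin{equation*}
R(t,z):=\psi(\langle z,e(t)\rangle)
\bigl(\langle z,e(t)\rangle q(t)-\langle z,q(t)\rangle e(t)\bigr)
\end{equation*}
for $t<1$, and $R(t,z):=0$ for $t\ge1$. Let $\Xi(t,z):=-\|z\|^{-1/2}z+R(t,z)$,
with $\Xi(t,0):=0$. Near any point $(1,z_*)$ we have, for $t<1$,
$|\langle z,e(t)\rangle|\le\|z-z_*\|+|\langle z_*,e(t)\rangle|<1$, so $R$
vanishes there. Hence $\Xi$ is continuous. Since $\langle R(t,z),z\rangle=0$ and
$\langle Az,z\rangle\le0$, condition \eqref{e:struct} holds.

Let $m$ solve the linear equation $2\dot m=am-1$. As $a$ is integrable, $m$ is
bounded on $[0,1)$, and $m\ge2$ there if $m(0)$ is large enough. For such $m(0)$,
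the function $x:=m^2e$ satisfies
\begin{equation*}
\dot x=(am^2-m)e+m^2\dot e=Ax-me+m^2q=Ax+\Xi(t,x),\quad\forall t\in[0,1).
\end{equation*}
The map $\Xi$ is locally Lipschitz in $z\ne0$, uniformly for $t$ in compact
subsets of $[0,1)$. By Gronwall's inequality, a global mild solution with datum
$x_0:=x(0)$ would agree with $x$ on $[0,1)$. However, $x(t)\to0$ weakly as
$t\to1$, while $\|x(t)\|\ge4$. Thus $x$ has no continuous extension to $t=1$.
\end{proof}

\section{Conclusion}\label{s:end}

We proved the FTISS Lyapunov theorem for forward-complete systems by comparing
the Lyapunov functional with one lifted solution of a scalar equation. The
argument concerns a single trajectory, so it also applies to mild solutions that
are not known to be unique. For the heat equation \eqref{e:pde}, the same lemma
gives uniqueness and the convergence of Lipschitz approximations, and the
structural condition follows from $\|z\|_{L^\infty}\le\|z_y\|_{L^2}$.

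\begin{thebibliography}{99}

\bibitem{Sontag89} E.~D. Sontag, Smooth stabilization implies coprime
factorization, \emph{IEEE Trans. Automat. Control} 34 (1989) 435--443.

\bibitem{DM} S.~Dashkovskiy, A.~Mironchenko, Input-to-state stability of
infinite-dimensional control systems, \emph{Math. Control Signals Systems} 25
(2013) 1--35; arXiv:1202.3325.

\bibitem{Mironchenko} A.~Mironchenko, \emph{Input-to-State Stability: Theory and
Applications}, Springer, 2023.

\bibitem{Hong} Y.~Hong, Z.-P. Jiang, G.~Feng, Finite-time input-to-state
stability and applications to finite-time control design, \emph{SIAM J. Control
Optim.} 48 (2010) 4395--4418.

\bibitem{Lopez} F.~Lopez-Ramirez, D.~Efimov, A.~Polyakov, W.~Perruquetti,
Finite-time and fixed-time input-to-state stability: explicit and implicit
approaches, \emph{Systems Control Lett.} 144 (2020) 104775.

\bibitem{SZZ} X.~Sun, J.~Zheng, G.~Zhu, Finite-time input-to-state stability for
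infinite-dimensional systems, arXiv:2408.10378, 2024.

\bibitem{Heni} R.~Heni, A.~Mironchenko, F.~Wirth, H.~Damak, M.~A. Hammami,
Lyapunov methods for input-to-state stability of time-varying evolution
equations, arXiv:2510.14057, 2025.

\bibitem{Chen} Q.~Chen, A.~Mironchenko, F.~Wirth, Lyapunov theory for
output-to-state stability of nonlinear infinite-dimensional systems,
arXiv:2611.26501, 2026.

\bibitem{Walter} W.~Walter, \emph{Differential and Integral Inequalities},
Springer, 1970.

\bibitem{Sontag99} E.~D. Sontag, Stability and stabilization: discontinuities and
the effect of disturbances, arXiv:math/9902026, 1999.

\bibitem{Bhat} S.~P. Bhat, D.~S. Bernstein, Finite-time stability of continuous
autonomous systems, \emph{SIAM J. Control Optim.} 38 (2000) 751--766.

\bibitem{Ball} J.~M. Ball, On the asymptotic behavior of generalized processes,
with applications to nonlinear evolution equations, \emph{J. Differential
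Equations} 27 (1978) 224--265.

\bibitem{Brezis} H.~Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes
de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{ADS} S.~N. Antontsev, J.~I. D\'{\i}az, S.~Shmarev, \emph{Energy Methods
for Free Boundary Problems}, Birkh\"auser, 2002.

\bibitem{Pazy} A.~Pazy, \emph{Semigroups of Linear Operators and Applications to
Partial Differential Equations}, Springer, 1983.

\end{thebibliography}
\end{document}
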